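# How Much Does the Loss Function Matter? The Optimal Estimation Error for Convex Losses and Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation error of empirical risk minimization with a convex loss in a ball of a reproducing kernel Hilbert space. We replace the covering number bound of Rosasco et al. with an explicit rate, computed from the chords of the loss and the inverse Gram matrices of the kernel. The new bound holds with an absolute constant for every convex loss and every continuous kernel. It is minimax optimal, for each kernel and jointly in sample size and confidence, for a class of losses which includes all even Lipschitz regression losses and the square, logistic and hinge losses. If the kernel does not vanish on the diagonal, empirical risk minimization is minimax optimal among proper rules for every convex loss that meets a weak monotonicity condition. Neither optimality statement has a logarithmic factor or an additive remainder. For every kernel, the square and logistic losses turn out to have the fastest worst case rate, and the hinge loss the slowest.

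## 1 Introduction

A basic question of learning theory is how the accuracy of empirical risk minimization depends on the loss. Rosasco et al. (2004) addressed it for convex losses on a ball of a reproducing kernel Hilbert space (RKHS). With $\ell$ examples and confidence $1-\eta$, their theorem bounds the estimation error by a multiple of $\sqrt{(\ln\mathcal N+\ln(1/\eta))/\ell}$, where $\mathcal N$ is a covering number. They ranked the losses by the constants in this bound, and asked whether other bounds would give the same ranking.

Better upper bounds are known. Rademacher averages remove the covering number (Bartlett and Mendelson, 2002). Localization gives faster rates under a variance condition (Bartlett et al., 2005; Koltchinskii, 2006), which follows from uniform convexity of the loss (Bartlett et al., 2006). The work closest to ours is that of Takhanov (2026). Under a quadratic growth condition on the risk, it bounds the error through the decay exponent of the Kolmogorov widths of the kernel, with an arbitrarily small loss in the exponent. The matching lower bounds that we know of concern particular losses, chiefly the square loss, and assume a regular spectrum or a subgaussian class (Caponnetto and De Vito, 2007; Lecué and Mendelson, 2013; Yang et al., 2017). These results do not identify the best bound for a given convex loss and a given kernel.

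Our aim is to identify it, and we proceed in two steps. Theorem 1 bounds the estimation error by the explicit rate (4) below, with no curvature, variance or spectral assumption. Theorem 2 shows that this rate is optimal for each kernel whenever the flattest chords of the loss can be placed at the origin. It also shows that empirical risk minimization remains optimal without that property, for instance for every convex margin loss decreasing near zero and the Gaussian kernel.

As a result, losses can be ranked by their true worst case errors instead of by upper bounds. The order of the square and hinge losses suggested by covering numbers is then reversed.

Section 2 introduces the notation and the rate. Section 3 proves the two theorems, and credits the methods where they are used. Section 4 evaluates the rate in examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $X\subset\mathbb R^d$ be compact and $Y\subset\mathbb R$ Borel. Let $K\ne0$ be a continuous kernel on $X$, with RKHS $\mathcal H$, and let $\mathcal H_R$ be the ball of radius $R$. Put $K_x=K(\cdot,x)$, $C_K=\max_x\|K_x\|$ and $M=RC_K$.

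The loss $V(w,y)$ is measurable, and is convex and $L$-Lipschitz in $w\in[-M,M]$. We put $B=LM$. Only differences of risks matter, so we may subtract $V(0,y)$ from the loss. We also continue it affinely outside $[-M,M]$, with slopes $\pm L$. It is then convex and $L$-Lipschitz on $\mathbb R$.

For a probability measure $P$ on $X\times Y$, we write $P\phi$ for the mean of $\phi$ and $P_n\phi$ for its average over $n$ independent draws $z_i=(x_i,y_i)$. The expected and empirical risks are $I[f]=PV(f(x),y)$ and $I_{emp}[f]=P_\ell V(f(x),y)$. We denote by $f_R$ and $f_D$ any minimizers of these in $\mathcal H_R$. Throughout,
$$0<\eta\le1/8,\qquad t=\ln(1/\eta).$$

The *minimax error* $\mu=\mu(\eta,\ell,R)$ is the infimum of the $\delta$ for which some rule $\hat f$, possibly randomized, with values in $\mathcal H_R$ and using $\ell$ examples, satisfies
$$\Pr\{I[\hat f]-I[f_R]>\delta\}\le\eta\quad\text{for every }P.$$

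The letter $C$ denotes absolute constants. The constants $c',C'$, and those implicit in $\asymp$, may depend on the loss, the kernel and $R$, but never on $P$, $\ell$ or $\eta$.

We use Talagrand's inequality in the following form (Bousquet, 2002; Klein and Rio, 2005). Let $S=\sup_\phi(P\phi-P_n\phi)\ge0$, over a separable class with $|\phi|\le b$ and variances at most $\sigma^2$. For $s\ge1$, with probability at least $1-e^{-s}$,
$$|S-ES|\le\tfrac12ES+C\big(\sigma\sqrt{s/n}+bs/n\big).\tag{1}$$

### 2.2 Widths and designs in the RKHS

The Kolmogorov widths of the kernel are $d_m=\inf_F\sup_x\operatorname{dist}(K_x,F)$, where $F$ ranges over the subspaces of $\mathcal H$ of dimension at most $m$. Thus $d_0=C_K$. Let
$$\rho_n=\min_{m\ge1}\Big(\frac{Bm}{n}+\frac{LRd_m}{\sqrt n}\Big).$$
Then $\rho_n\ge B/n$, and $(n/N)\rho_n\le\rho_N\le\sqrt{n/N}\,\rho_n$ for $N\ge n$.

A *design* is a set $x_1,\dots,x_m$ with invertible Gram matrix $\mathbf K$. Its cardinal function $\varphi_j$ is the element of $\operatorname{span}\{K_{x_i}\}$ equal to $1$ at $x_j$ and to $0$ at the other points. We have $\|\varphi_j\|^2=(\mathbf K^{-1})_{jj}$, and $1/\|\varphi_j\|$ is the distance from $K_{x_j}$ to the span of the other $K_{x_i}$.

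If $d_{m-1}>0$, there is a *maximal design*, which maximizes $\det\mathbf K$ over $X^m$. It satisfies $\|\varphi_j\|\le1/d_{m-1}$, since otherwise moving $x_j$ would increase the determinant.

Let $m_\ell$ be the largest $m\ge1$ with $d_{m-1}\ge C_Km/\sqrt\ell$. For $m=m_\ell$ and a maximal design of this size,
$$m\le\sqrt\ell,\qquad \rho_\ell\le\frac{3Bm}{\ell},\qquad\sum_j\|\varphi_j\|^2\le\frac{\ell}{C_K^2m}.\tag{2}$$

### 2.3 Chords of a loss function

A *chord* consists of a label $y$ and an interval $[w,w']\subset[-M,M]$. Its *length* is $w'-w$, its *rise* is $|V(w',y)-V(w,y)|$, and its *gap* is
$$V(w,y)+V(w',y)-2V\big(\tfrac{w+w'}2,y\big)=\int_{(w,w')}\min(a-w,\,w'-a)\,V''(da,y).$$
The gap does not increase when we pass to a subinterval. It is at most half the length times the increase of the slope. Define
$$\omega(\delta,u)=\max\Big\{\sup\{\text{rise}:\ \text{gap}\le\delta,\ \text{length}\le u\},\ \min(Lu,\sqrt{B\delta})\Big\},$$
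and $\omega(\delta)=\sup_u\omega(\delta,u)$. The second entry is, up to constants, the value of the first for a parabola. Keeping the steeper end of a chord shows that
$$\omega(\delta,u/\lambda)\ge\omega(\delta,u)/\lambda\qquad(\lambda\ge1).\tag{3}$$

The loss and the kernel are combined in
$$\Phi(\delta)=\sup\Big\{\sum_j\omega(\delta,u_j)^2:\ \sum_ju_j^2(\mathbf K^{-1})_{jj}\le R^2\Big\},$$
where the supremum is over all designs and all $u_j>0$. This is in the spirit of the hardest rectangular subproblem of Donoho et al. (1990). Our rate is
$$\boxed{\ \epsilon(\eta,\ell,R)=\inf\big\{\delta>0:\ \Phi(\delta)+\omega(\delta)^2\ln(1/\eta)\le\ell\delta^2\big\}.\ }\tag{4}$$
Since $(\mathbf K^{-1})_{jj}\ge C_K^{-2}$, we have $\Phi\le B^2$. Also $\omega(\delta)\le\max(2B,\sqrt{B\delta})$. Hence
$$\epsilon(\eta,\ell,R)\le3B\sqrt{t/\ell}\qquad(t\le\ell).\tag{5}$$

The upper bound needs no further assumption. The lower bounds need one of the following two. Call distinct labels $y,\bar y$ a *mirror pair* if $V(w,\bar y)=V(-w,y)$ on $[-M,M]$.

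**(A)** There is $\kappa>0$ with this property. For all $0<\delta\le3B$ and $u>0$, there are a mirror pair $y,\bar y$, a number $0<v\le\min(u,M)$ and a subgradient $g$ of $V(\cdot,y)$ at $0$, such that the chord $(y,[-v,v])$ has gap at most $\delta$ and $|g|v\ge\kappa\,\omega(\delta,u)$.

**(B)** $K(x,x)>0$ on $X$, and there are labels $y_+,y_-$ such that, near $0$, $V(\cdot,y_+)$ is strictly decreasing and $V(\cdot,y_-)$ is strictly increasing.

Condition (A) is verified in Section 4.1 for all even Lipschitz regression losses with $Y=\mathbb R$, and for the six losses of Rosasco et al. The requirement on the loss in (B) holds for every convex margin loss $V(wy)$ that is strictly decreasing near $0$.

## 3 Optimal estimation error bounds for convex loss functions

We split the excess loss into a linear part and a nonnegative remainder, as do Mendelson (2018) and Carmon et al. (2024). Let $T=\mathcal H_R-f_R$. There is a measurable choice of subgradients $g(z)\in\partial V(f_R(x),y)$ with
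$$P[gh]\ge0\quad\text{for all }h\in T.$$
Indeed, the choices form a weakly compact convex subset of $L^2(P)$. The directional derivative of $I$ at $f_R$ is $\max_gP[gh]\ge0$, and the minimax theorem applies. Everything below holds for any such pair $(f_R,g)$.

For $h\in\mathcal H$ put
$$V_h(z)=V(f_R(x)+h(x),y)-V(f_R(x),y),\qquad r_h=V_h-gh,\qquad\mathcal E(h)=PV_h.$$
The remainder $r_h$ is nonnegative and $2L$-Lipschitz in $h(x)$. On $T$ we have $\|h\|\le2R$, $|gh|\le2B$ and $r_h\le4B$, and both terms of $\mathcal E(h)=P[gh]+Pr_h$ are nonnegative.

Let $\xi=P[gK_x]-gK_x$, and let $\bar\xi_n$ be its empirical average. Then
$$P_nV_h=P[gh]+P_nr_h-\langle\bar\xi_n,h\rangle.\tag{6}$$
Let $\gamma$ be a centered Gaussian vector with the covariance of $\xi$. With $T_\delta=\{h\in T:\mathcal E(h)\le\delta\}$, define
$$S_\delta(f)=\sup_{h\in T_\delta}\langle f,h\rangle,\qquad W_P(\delta)=ES_\delta(\gamma),\qquad\sigma_P(\delta)^2=\sup_{h\in T_\delta}\operatorname{Var}(gh).$$
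By convexity, $T_{\lambda\delta}\subset\lambda T_\delta$ for $\lambda\ge1$. So $W_P(\delta)$, $\sigma_P(\delta)$ and $ES_\delta(\bar\xi_n)$ are nondecreasing in $\delta$, and are nonincreasing after division by $\delta$. They are therefore continuous. They are also bounded, with $W_P\le2B$.

### 3.1 The upper bound

In the first two proofs, $m$ attains the minimum in $\rho_n$ and $\tau=\min(C_K,d_m+C_K/\sqrt n)$. We let $\Pi$ be an orthogonal projection of rank at most $m$ with $\|K_x-\Pi K_x\|\le\tau$ for all $x$. Note that $Bm/n+LR\tau/\sqrt n\le2\rho_n$.

Carmon et al. compare remainders in finite dimension by a single net, at the cost of a logarithm. We use a separate net for each magnitude of the remainder.

**Lemma 1.** *For $s\ge1$, with probability at least $1-e^{-s}$, all $h\in T$ satisfy*
$$Pr_h\le C(P_nr_h+\rho_n+Bs/n),\qquad P_nr_h\le C(Pr_h+\rho_n+Bs/n).$$

*Proof.* Suppose a class has values in $[0,u]$ and $E\sup|P\phi-P_n\phi|\le a$. Then, with probability at least $1-e^{-s}$, all its members satisfy
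$$|P\phi-P_n\phi|\le\tfrac12P\phi+C(a+us/n).\tag{7}$$
Indeed, the functions $\pm\min(1,\theta/P\phi)\phi$ have variance at most $u\theta$, and (1) bounds their deviations by $\theta/2$ when $\theta$ is a large multiple of $a+us/n$. For a single function, (7) holds with $a=0$ by Bernstein's inequality.

Choose $J\ge0$ with $2^{-J}C_K\le\tau<2^{1-J}C_K$. For $0\le j\le J$, take a $2^{-j}R$-net of the ball of radius $2R$ in the range of $\Pi$, with at most $2^{(j+3)m}$ points. Let $\pi_jh$ be the net point nearest to $\Pi h$. Then $\|h-\pi_jh\|_\infty\le2^{-j}M+2R\tau\le5\cdot2^{-j}M$, so
$$|r_h-r_{\pi_jh}|\le u_j:=10B2^{-j}.$$
Define
$$\tilde r_h=\min(r_h,u_J)+\sum_{j=0}^Ju_j\mathbf 1\{r_{\pi_jh}>2u_j\}.$$
The $j$th indicator vanishes if $r_h\le u_j$, so $\tilde r_h\le3r_h$. It equals one if $r_h>3u_j$. Taking the smallest such $j$, or the first term if there is none, gives $\tilde r_h\ge r_h/6$.

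Put $s_j=s+2(j+4)m$. Apply (7) at level $s_j$ to each possible $j$th term of the sum. Apply it also at level $s_J$ to each class $\{\min(r_h,u_J):\pi_Jh=f\}$, with $f$ in the last net. For such a class, write $h-f=(\Pi h-f)+(h-\Pi h)$. Symmetrization and contraction (Ledoux and Talagrand, 1991) show that we can take
$$a=\frac{u_J}{\sqrt n}+\frac{CL(2^{-J}RC_K+2R\tau)}{\sqrt n}\le C\rho_n.$$
The failure probabilities sum to at most $e^{-s}$, and $\sum_ju_js_j\le CB(m+s)$. Adding the inequalities gives
$$|P\tilde r_h-P_n\tilde r_h|\le\tfrac12P\tilde r_h+C(\rho_n+Bs/n),$$
which implies both claims. QED.

**Lemma 2.** *For all $\delta>0$ and $n\ge1$,*
$$\frac{W_P(\delta)}{3\sqrt n}-C\rho_n\le ES_\delta(\bar\xi_n)\le\frac{2W_P(\delta)}{\sqrt n}+C\rho_n.$$

*Proof.* Take $\gamma$ independent of the sample. We show that
$$\big|ES_\delta(\bar\xi_n+\gamma/\sqrt n)-ES_\delta(\sqrt{2/n}\,\gamma)\big|\le C\rho_n.\tag{8}$$
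The upper bound then follows from Jensen's inequality. The lower bound follows from the subadditivity of $S_\delta$, since $\sqrt2-1>1/3$.

The function $S_\delta$ is $2R$-Lipschitz, so applying $\Pi$ to its arguments changes each expectation in (8) by at most $CLR\tau/\sqrt n$. We next use Lindeberg's replacement method on the range of the covariance $\Sigma$ of $\Pi\xi$. On this range put $|f|^2=\langle\Sigma^{-1}f,f\rangle$ and $\Psi(f)=ES_\delta(f+\Pi\gamma/\sqrt n)$. Placing one derivative on $S_\delta$ and two on the Gaussian density gives
$$|D^3\Psi[f,f,f]|\le2Rn\|f\|\,|f|^2.$$
Replace the summands $\Pi\xi(z_i)/n$, one at a time, by independent copies of $\Pi\gamma/n$. The first two moments agree, so the total change is at most
$$\frac{R}{3n}\Big(E\|\Pi\xi\|\,|\Pi\xi|^2+E\|\Pi\gamma\|\,|\Pi\gamma|^2\Big)\le\frac{R}{3n}(2+\sqrt3)LC_Km\le2\rho_n.$$
QED.

**Lemma 3.** *There is an absolute $c_0\in(0,1)$ with the following property. Let $s\ge1$ and*
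$$\frac{W_P(\delta)+\sqrt s\,\sigma_P(\delta)}{\sqrt n}+\rho_n+\frac{Bs}{n}\le c_0\delta.$$
*Then, with probability at least $1-e^{-s}$, every minimizer $\hat h$ of $P_nV_h$ over $T$ satisfies $\mathcal E(\hat h)\le\delta$ and $P_nV_{\hat h}\ge-\delta$.*

*Proof.* Use (1) and Lemma 1 at level $s+1$. With Lemma 2, the former gives $S_\delta(\bar\xi_n)\le Cc_0\delta$. By (6), there is then an absolute $C_1\ge1$ such that
$$P_nV_h\ge\mathcal E(h)/C_1-Cc_0\delta\ge(\mathcal E(h)-\delta/2)/C_1\qquad(h\in T_\delta),$$
provided $c_0$ is small. Thus $P_nV_h>0$ when $\mathcal E(h)=\delta$. By convexity along the segment from $0$ to $h$, this also holds when $\mathcal E(h)>\delta$. Since $P_nV_{\hat h}\le0$, both claims follow. QED.

The next lemma reduces an arbitrary distribution to a finite design. The design is drawn from a determinantal process (Macchi, 1975). The computation of its inverse trace follows an idea from volume sampling (Avron and Boutsidis, 2013).

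**Lemma 4.** *For all $P$, $\delta>0$ and $\lambda\ge1$,*
$$W_P(\lambda\delta)^2\le160\lambda\,\Phi(\delta),\qquad\sigma_P(\lambda\delta)^2\le64\lambda\,\omega(\delta)^2.$$

*Proof.* Where $g=g(z)\ne0$, let $U_0$ be the supremum of the lengths of the chords whose gap is at most $\delta$ and whose rise is at least $|g|/2$ times their length. Put
$$U=\max\big(U_0,\sqrt{M\delta/|g|}\big).$$
This is a monotone function of $|g|$, hence measurable. Where $g=0$, read $1/U$ and $gU$ as $0$. The two entries in the definition of $\omega$ give
$$|g|U\le2\omega(\delta,U).\tag{9}$$

We claim that
$$h(x)^2/U(z)^2\le8(1+r_h(z)/\delta)\qquad(h\in T).\tag{10}$$
Let $a=|h(x)|>0$ and $r=r_h(z)$. If $r>|g|a/4$, then $r>|g|a^2/(8M)\ge\delta a^2/(8U^2)$, as required.

Otherwise, consider the first half of the segment from $f_R(x)$ to $f_R(x)+h(x)$. By convexity, the slope of $V(\cdot,y)$ there stays on one side of $g$ and within $2r/a\le|g|/2$ of it. Cut this half into $k=\lfloor\sqrt{r/\delta}\rfloor+1$ equal chords. On one of them the slope varies by at most $2r/(ak)$, so its gap is at most $r/(2k^2)\le\delta$. Hence $a/(2k)\le U_0$, which gives (10).

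It follows that $P[h^2/U^2]\le16\lambda$ on $T_{\lambda\delta}$. Together with (9), this proves the bound on $\sigma_P$.

Now put $\psi=RK_x/U$, $\Gamma=P[\psi\otimes\psi]$ and $b=(gU)^2$. Both $\psi$ and $b$ are bounded. On $T_{\lambda\delta}$ we have $\langle(1+\Gamma)h,h\rangle\le20\lambda R^2$. By the Cauchy–Schwarz inequality,
$$W_P(\lambda\delta)^2\le20\lambda R^2E\langle(1+\Gamma)^{-1}\gamma,\gamma\rangle\le20\lambda\,P\big[b\,\langle(1+\Gamma)^{-1}\psi,\psi\rangle\big].\tag{11}$$

Let $\mathbf G$ be the Gram matrix of $\psi(z_1),\dots,\psi(z_m)$. For bounded $\theta\ge0$, Fredholm's expansion reads
$$\det\big(1+P[\theta\,\psi\otimes\psi]\big)=\sum_{m\ge0}\frac1{m!}\int\det\mathbf G\,\prod_j\theta(z_j)\,dP^m.$$
Draw a tuple of random length $m$, with density $\det\mathbf G/(m!\det(1+\Gamma))$ with respect to $P^m$. Almost surely its inputs form a design. Taking $\theta=1+ab$ and differentiating at $a=0$ shows that
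$$P\big[b\,\langle(1+\Gamma)^{-1}\psi,\psi\rangle\big]=E\sum_jb(z_j).$$

Next let
$$\Theta=\operatorname{tr}\mathbf G^{-1}=R^{-2}\sum_jU(z_j)^2(\mathbf K^{-1})_{jj}.$$
The product $\Theta\det\mathbf G$ is the sum of the $m$ principal minors of order $m-1$. Integrating these minors and using the expansion again gives $E\Theta\le1$.

The numbers $u_j=U(z_j)/\sqrt{1+\Theta}$ satisfy the constraint in $\Phi$. By (9) and (3),
$$\sum_jb(z_j)\le4(1+\Theta)\Phi(\delta).$$
Taking expectations and substituting in (11) completes the proof. QED.

**Theorem 1.** *There is an absolute constant $C$ such that, for every convex loss and kernel as in Section 2.1, every $P$ and all $R>0$, $\ell\ge1$, $\eta\le1/8$, with probability at least $1-\eta$ every empirical minimizer satisfies*
$$I[f_D]-I[f_R]\le C\epsilon(\eta,\ell,R)$$
*and*
$$I[f_D]\le I_{emp}[f_D]+\big(I[f_R]-I_{emp}[f_R]\big)+C\epsilon(\eta,\ell,R).$$

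*Proof.* Let $\delta$ satisfy the inequality in (4). Since $\omega(\delta)^2\ge B\delta$, we have $Bt/\ell\le\delta$. In particular $\epsilon>0$, and we may take $\delta\le2\epsilon$.

The design in (2), with $u_j=M\sqrt{m/\ell}$, gives $\Phi(\delta)\ge\min(B^2m^2/\ell,\,mB\delta)$. Hence $\delta\ge Bm/\ell\ge\rho_\ell/3$. By Lemma 4,
$$\frac{W_P(\lambda\delta)+\sqrt t\,\sigma_P(\lambda\delta)}{\sqrt\ell}+\rho_\ell+\frac{Bt}\ell\le25\sqrt\lambda\,\delta.$$
So Lemma 3 applies at $\lambda\delta$ with $\lambda=(25/c_0)^2$. Its first conclusion is our first inequality, and its two conclusions together give the second. QED.

The bracket in the second inequality is the sampling error of one fixed function. By (5), Theorem 1 recovers the covering number and Rademacher bounds up to an absolute constant.

### 3.2 The lower bound

We now show that a small minimax error forces $\sigma_P$ and $W_P$ to be small for every $P$. Put
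$$\delta_1=1200(\mu+Bt/\ell),\qquad\delta_0=\delta_1+\rho_\ell.$$

**Lemma 5.** *If $P\phi=0$, $|\phi|\le1/2$ and $h\in T$, then*
$$-P[(1+\phi)V_h]\le(4+128\,\ell P\phi^2/t)\,\mu.\tag{12}$$
*Moreover, $t\,\sigma_P(\delta)^2\le\ell\delta_1\delta$ for all $\delta\ge\delta_1$.*

*Proof.* For $|a|\le1$ put $P^{(a)}=(1+a\phi)P$ and $F(a)=\min_{h'\in T}P^{(a)}V_{h'}$. Let $k=\lfloor\sqrt{32\ell P\phi^2/t}\rfloor+1$. If $|a-a'|=2/k$, the Kullback–Leibler divergence between $P^{(a)}$ and $P^{(a')}$ is at most their $\chi^2$ divergence, which is at most $8P\phi^2/k^2\le t/(4\ell)$.

By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test between them from $\ell$ examples sum to at least $\frac12e^{-t/4}>2\eta$. Thus, for each $\mu'>\mu$, some function is $\mu'$-optimal for both distributions. Evaluating it at their midpoint shows that
$$\Delta_i:=2F\big(\tfrac ik\big)-F\big(\tfrac{i-1}k\big)-F\big(\tfrac{i+1}k\big)\le2\mu\qquad(|i|<k).$$
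Therefore
$$2F(0)-F(1)-F(-1)=\sum_{|i|<k}(k-|i|)\Delta_i\le2k^2\mu.$$
As $F(0)=0$ and $F(-1)\le0$, this proves (12).

Suppose now that $h\in T_\delta$ has $\operatorname{Var}(gh)>\ell\delta_1\delta/t$. Take $\phi=3\delta(P[gh]-gh)/\operatorname{Var}(gh)$. Then $|\phi|\le1/2$, $\ell P\phi^2/t\le9\delta/\delta_1$, and
$$P[(1+\phi)V_h]\le P[gh]-3\delta+\tfrac32Pr_h\le-\delta.$$
By (12), $\delta\le1156\,\mu\delta/\delta_1<\delta$, a contradiction. QED.

In the next lemma the rule sees only a small part of a random finite population. Liang et al. (2015) use a related device for the square loss.

**Lemma 6.** *There is an absolute $k_0$ such that, for integers $k\ge k_0$, $N=k\ell$, $A\ge1$ and $\delta\ge\delta_1$, no $P$ satisfies all of the following.*

*(a) $ES_\delta(\bar\xi_N)\ge(2A+8)\delta$.*

*(b) $\sup_{h\in T_\delta}P_Nr_h\le A\delta$ with probability at least $7/8$.*

*(c) $S_\delta(\bar\xi_\ell)\le k\delta/4$ with probability at least $3/4$.*

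*Proof.* Suppose $P$ does. For $\delta'\ge\delta$ we have $B\le\delta'\ell$ and, by Lemma 5, $\sigma_P(\delta')\le\delta'\sqrt\ell$.

Draw $z_1,\dots,z_N$ from $P$ and put $Q=P_N$. By (a) and (1), with probability at least $7/8$,
$$S_\delta(\bar\xi_N)\ge(A+4)\delta-C\delta/\sqrt k\ge(A+3)\delta.$$
By (b) and (6), $\min_TQV_h\le-2\delta$ with probability at least $3/4$.

Give any rule $\ell$ examples from $Q$, obtained by drawing indices uniformly with replacement, and write its output as $f_R+\hat h$. Condition on the indices, and relabel so that they lie in $\{1,\dots,\ell\}$. Then $\hat h$ is independent of $z_{\ell+1},\dots,z_N$.

Put $\hat\delta=\max(\delta,\mathcal E(\hat h))$, so that $(\delta/\hat\delta)\hat h\in T_\delta$. On the event in (c), (6) gives $P_\ell V_{\hat h}\ge-k\hat\delta/4$.

Given $\hat h$, the standard deviation of $V_{\hat h}$ under $P$ is at most $\sigma_P(\hat\delta)+(4B\hat\delta)^{1/2}\le3\hat\delta\sqrt\ell$. By Chebyshev's inequality, with probability at least $1-144/k\ge7/8$,
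$$\frac1N\sum_{i>\ell}V_{\hat h}(z_i)\ge\frac{\mathcal E(\hat h)}2-\frac{\hat\delta}4.$$
On these two events, $QV_{\hat h}\ge(\mathcal E(\hat h)-\hat\delta)/2\ge-\delta/2$.

So the estimation error of the rule under $Q$ is at least $3\delta/2$ with probability at least $3/8>\eta$. The same then holds for some fixed realization of $Q$. This contradicts $\delta>\mu$. QED.

Lemma 6 will bound $W_P$ with a large constant. To make the constant small we compare different sample sizes. Let $\Lambda(P)=\min_{\mathcal H_R}I$, which is concave in $P$, and put
$$G_P(n)=\Lambda(P)-E\Lambda(P_n)=-E\min_{h\in T}P_nV_h,\qquad G(n)=\sup_PG_P(n).$$
By concavity, $G_P$ is nonnegative and nonincreasing. The following proof uses the genealogy of the Wright–Fisher model (Kingman, 1982).

**Lemma 7.** *If $N\ge n$, then $G(n)\le8(N/n)G(N)$.*

*Proof.* We may assume $N\ge2$. Let $Q_0=P_N$, and let $Q_{j+1}$ be the empirical measure of $N$ draws from $Q_j$. Telescoping gives $\Lambda(P)-E\Lambda(Q_{k-1})\le kG(N)$.

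The measure $Q_j$ puts weights on the original $z_1,\dots,z_N$ that are independent of these points. Let $A_j$ be the number of nonzero weights. Averaging over permutations of the points that carry them, and using concavity, gives
$$\Lambda(P)-E\Lambda(Q_j)\ge EG_P(A_j)\ge G_P(n)\Pr\{A_j\le n\}.$$

Trace the draws backwards. Then $A_j$ has the law of the $j$th state of a chain which starts at $N$, and which moves from $a$ to the number of boxes occupied by $a$ balls thrown into $N$ boxes. The mean of that number, minus one, is
$$(N-1)\big(1-(1-1/N)^{a-1}\big)\le(N-1)\big(1-e^{-(a-1)/(N-1)}\big).$$
By Jensen's inequality, $u_j=(EA_j-1)/(N-1)$ satisfies $u_{j+1}\le1-e^{-u_j}\le2u_j/(2+u_j)$. Hence $u_j\le2/(j+2)$. For $k=\lfloor4N/n\rfloor$, Markov's inequality gives $\Pr\{A_{k-1}>n\}\le1/2$, and the claim follows. QED.

**Lemma 8.** *For each $\beta>0$ there is $C_\beta$, depending only on $\beta$, such that for all $P$ and all $\delta\ge C_\beta\delta_0$,*
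$$W_P(\delta)+\sqrt t\,\sigma_P(\delta)\le\beta\delta\sqrt\ell.$$

*Proof.* Lemma 5 deals with $\sigma_P$. We first show that
$$W_P(\delta_0)\le C\delta_0\sqrt\ell.\tag{13}$$
For $\delta\ge\delta_0$, Lemma 1 gives condition (b) of Lemma 6 with an absolute $A$. If $W_P(\delta_0)>a\delta_0\sqrt{k\ell}$, then by continuity $W_P(\delta)=a\delta\sqrt{k\ell}$ for some $\delta\ge\delta_0$. For a large absolute $a$, Lemma 2 gives (a). It also gives $ES_\delta(\bar\xi_\ell)\le(2a\sqrt k+C)\delta$, which is at most $k\delta/16$ for a large absolute $k$. Markov's inequality then gives (c). This contradiction proves (13).

Next let $N=k_1\ell$, with $k_1$ a large absolute integer. By (13) and Lemma 5, Lemma 3 applies at sample size $N$ with $\delta=s\delta_0$, for every $s\ge1$. Indeed, the left side of its hypothesis is at most $C\delta/\sqrt{k_1}$. Integrating the resulting tail bound gives $G(N)\le2\delta_0$.

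Finally, let $j$ be a large integer depending on $\beta$. If $\ell\le j$, then $W_P\le2B\le2j\delta_0$, which suffices. Otherwise put $n=\lceil\ell/j\rceil\le2\ell/j$ and $\delta=16k_1j\delta_0$. Then $\rho_n\le\delta$, and $G(n)\le\delta$ by Lemma 7. By (6) and the integrated form of Lemma 1,
$$ES_\delta(\bar\xi_n)\le G_P(n)+\delta+E\sup_{h\in T_\delta}P_nr_h\le C\delta.$$
Lemma 2 now gives $W_P(\delta)\le C\delta\sqrt{\ell/j}\le\beta\delta\sqrt\ell/2$. This bound persists for larger $\delta$. QED.

It remains to remove the terms $\rho_\ell$ and $Bt/\ell$ from $\delta_0$, by showing that every rule incurs them.

**Lemma 9.** *Under (A) or (B), if $t\le\ell$, then $\delta_0\le C'\mu$.*

*Proof. Step 1: balanced distributions.* There are positive constants $u_0\le M/4$, $s_0$ and $A_0$ with the following property. For every design $x_1,\dots,x_m$ and every $0<u\le u_0$, there are a distribution $P$, uniform on the design and with two labels at each point, and a pair $(f_R,g)$, such that
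$$\|f_R\|\le R/2,\qquad E[g\mid x]=0,\qquad|g|\ge s_0,$$
$$\mathcal E(h)\le A_0u^2\quad\text{whenever }\max_j|h(x_j)|\le u.\tag{14}$$
Note that $E[g\mid x]=0$ by itself ensures that $f_R$ minimizes $I$.

Under (A), take $u_0=M\min(\kappa,1/4)$. Apply the condition with $u/\kappa$ in place of $u$ and with $\delta=Lu^2/(\kappa^2M)$. It gives $|g|v\ge Lu$, so $v\ge u$ and $|g|\ge\kappa L$. Take $f_R=0$ and make the mirror labels equally likely.

Under (B), there is an interval $[-b,b]$ on which the subgradients are at most $-s_0$ for $y_+$ and at least $s_0$ for $y_-$. By compactness there are finitely many points $x'_i$ with $\max_iK(x,x'_i)\ge c'$ for all $x$. Let $f=\sum_ia_iK_{x'_i}$, where the $a_i$ are independent and uniform on an interval around $0$, so small that $\|f\|\le\min(R/2,b/C_K)$. Each $f(x)$ then has a density bounded by $C'$. Moreover,
$$\int_{\mathbb R}\big(V(w+u,y)+V(w-u,y)-2V(w,y)\big)\,dw\le2Lu^2.$$
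So for some realization of $f$, these second differences at $w=f(x_j)$, summed over $y_\pm$ and averaged over $j$, are at most $A_0u^2$. Take $f_R=f$, choose any subgradients, and choose the label probabilities so that $E[g\mid x]=0$.

*Step 2: the confidence term.* Take one point $x$ with $\|K_x\|=C_K$, $h=u\varphi_1$ and $\phi=-g/(2L)$. For a fixed small $u$,
$$-P[(1+\phi)V_h]\ge\frac{s_0^2u}{2L}-\frac32A_0u^2>0.$$
By (12) and $t\le\ell$, we get $\mu\ge c't/\ell$. Hence $\delta_1\le C'\mu$.

*Step 3: the width term.* Use the design in (2), with $m=m_\ell$ and $u=\theta\sqrt{m/\ell}$, where $\theta\le u_0$. Let $N=k\ell$, with $k\ge k_0$ a multiple of $8$. We shall fix $k$ first and then $\theta$. With $\nu=\lfloor4\ell/m\rfloor\ge3\ell/m$ and independent fair signs $\zeta_{ji}$, put
$$H(\delta)=ES_\delta\Big(\sum_{j\le m}\sum_{i\le\nu}\zeta_{ji}K_{x_j}\Big).$$

Write $\preceq$ for the convex order of random variables. For fair signs, and conditionally on $x$,
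$$0\preceq s_0\zeta\preceq-g\preceq L\zeta,\qquad\sqrt{n/3}\,\zeta\preceq\zeta_1+\dots+\zeta_n.$$
The first chain holds because $g$ is centered and $s_0\le|g|\le L$. The last relation follows by conditioning on the sign of the sum, with ties broken at random, since $E|\zeta_1+\dots+\zeta_n|\ge\sqrt{n/3}$. We apply these relations inside the convex function $S_\delta$, to one independent summand at a time. Here $\xi=-gK_x$.

By Chebyshev's inequality and $m^2\le\ell$, with probability at least $1-4/k\ge1/2$ every $x_j$ occurs at least $N/(2m)\ge k\nu/8$ times among $N$ draws. Hence
$$ES_\delta(\bar\xi_N)\ge\frac{s_0H(\delta)}{10\,\ell\sqrt k}.\tag{15}$$
Likewise, the event $\Omega$ that every $x_j$ occurs at most $\nu$ times among $\ell$ draws has probability at least $8/9$, and
$$E\big[S_\delta(\bar\xi_\ell)\mathbf 1_\Omega\big]\le\frac{LH(\delta)}\ell\le\frac{10L\sqrt k}{s_0}\,ES_\delta(\bar\xi_N).$$
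Thus, if $k$ is large in terms of $L/s_0$, condition (c) of Lemma 6 holds whenever $ES_\delta(\bar\xi_N)=12\delta$.

Each of the $2m$ atoms of $P$ has mass at least $s_0/(2Lm)$. By Chebyshev's inequality, $P_N\le2P$ with probability at least $1-4L/(s_0k)$. So (b) holds with $A=2$ for large $k$. Fix such a $k$.

Let $\delta_2=A_0u^2$ and $h=u\sum_j\zeta_j\varphi_j$. By (2), $E\|h\|^2\le R^2/16$. With probability at least $3/4$ we therefore have $\|h\|\le R/2$, and then $h\in T_{\delta_2}$ by (14). Consequently,
$$H(\delta_2)\ge\sqrt{\nu/3}\cdot\tfrac34um\ge\tfrac34\theta m.$$
Since $\delta_2=A_0\theta^2m/\ell$, (15) gives $ES_{\delta_2}(\bar\xi_N)\ge12\delta_2$ for a small constant $\theta$. By continuity, $ES_\delta(\bar\xi_N)=12\delta$ for some $\delta\ge\delta_2$. Conditions (a)–(c) hold at this $\delta$, so Lemma 6 forces $\delta<\delta_1$. By (2), $\rho_\ell\le C'\delta_2\le C'\delta_1$. Step 2 completes the proof. QED.

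**Theorem 2.** *Let $e^{-\ell}\le\eta\le1/8$.*

*(i) Under (A), for every kernel, the rate of Theorem 1 is the minimax rate:*
$$c'\epsilon(\eta,\ell,R)\le\mu(\eta,\ell,R)\le C\epsilon(\eta,\ell,R).$$

*(ii) Under (A) or (B), for every $P$, with probability at least $1-\eta$ every empirical minimizer satisfies*
$$I[f_D]-I[f_R]\le C'\mu(\eta,\ell,R).$$

*Proof.* For (ii), take $\beta=c_0/2$ and $\delta=\max(C_\beta,2/c_0)\,\delta_0$. By Lemma 8, Lemma 3 applies with $n=\ell$ and $s=t$. By Lemma 9, $\delta\le C'\mu$.

The upper bound in (i) is Theorem 1. For the lower bound, put $\beta=\kappa/5$ and $\delta=C_\beta\delta_0\le C'\mu$. It suffices to prove $\epsilon\le\delta$, and by (5) we may assume $\delta\le3B$.

Take any design and numbers $u_j$ satisfying the constraint in $\Phi$. Let $y_j,\bar y_j,v_j,g_j$ be given by (A) at $(\delta,u_j)$. Let $P$ choose $x_j$ with probability $p_j$ proportional to $g_j^2v_j^2$, and then $y_j$ or $\bar y_j$ with equal probabilities. We may take $f_R=0$ and $g=\pm g_j$. Then
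$$\gamma=\sum_j\sqrt{p_j}\,|g_j|\gamma_jK_{x_j},$$
with independent standard normal $\gamma_j$.

The function $h=\frac12\sum_j\operatorname{sgn}(\gamma_j)v_j\varphi_j$ has $\mathcal E(h)\le\delta$ and $E\|h\|^2\le R^2/4$. So it lies in $T_\delta$ on an event of probability at least $3/4$ which depends only on the signs. Therefore
$$W_P(\delta)\ge\frac38\sqrt{\frac2\pi}\sum_j\sqrt{p_j}\,|g_j|v_j\ge\frac\kappa4\Big(\sum_j\omega(\delta,u_j)^2\Big)^{1/2}.$$
Lemma 8 now gives $\Phi(\delta)\le\frac{16}{25}\ell\delta^2$.

Next use the same construction at one point with $\|K_x\|=C_K$, for an arbitrary $u>0$. Since $v\le M$, we have $v\varphi_1\in T_\delta$, so $\sigma_P(\delta)\ge\kappa\,\omega(\delta,u)$. Lemma 8 gives $t\,\omega(\delta)^2\le\frac1{25}\ell\delta^2$. Thus $\delta$ satisfies the inequality in (4). QED.

## 4 Statistical behavior of particular loss functions

### 4.1 Losses that satisfy (A)

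**Even regression losses.** Let the loss be $V(w-y)$, with $V$ even, convex, Lipschitz and nonconstant, and let $Y=\mathbb R$. Shifting the label moves any chord to the origin, and $y,-y$ form a mirror pair for $y\ne0$.

Consider a chord $[-v,v]$ with gap at most $\delta\le3B$, length at most $u$ and rise $\varrho$. Every subgradient $g$ at $0$ satisfies $2|g|v\ge\varrho-\delta$. So either $|g|v\ge\varrho/4$, or $\varrho<2\delta$. In the latter case $\varrho\le4\min(Lu,\sqrt{B\delta})$.

It remains to attain this last quantity. Take an interval of length $M$ on which the slope is at least some $s_0>0$, and cut it into $\lceil\sqrt{B/\delta}\rceil$ equal chords. One of them has gap at most $\delta$. After shortening it to length $u$ if necessary, it gives $|g|v\ge c'\min(Lu,\sqrt{B\delta})$. Thus (A) holds, with no assumption on the curvature of $V$.

**Losses of order $q$.** Let $2\le q<\infty$. We say that a loss has *order $q$* if:

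- every chord has gap at least $c'(\text{length})^q$;
- some mirror pair has a nonzero subgradient at $0$, and gap at most $C'v^q$ on $[-v,v]$.

We say that it has *order $\infty$* if some mirror pair is affine and nonconstant near $0$. In both cases the definitions give (A) directly, together with
$$\omega(\delta,u)\asymp\min(u,\delta^{1/q})\qquad(\delta\le3B).\tag{16}$$

The square and logistic losses have order $2$. The hinge, absolute value and $\varepsilon$-insensitive losses have order $\infty$. For regression we assume here that $Y$ contains labels $\pm y$ with $y>0$, and with $y>\varepsilon$ for the last loss. The margin loss $1-wy+|wy|^q$ has order $q$.

### 4.2 Ranking the convergence rates

**Corollary.** *Let the loss have order $q$, and put $\alpha=q/(2q-2)$, with $\alpha=1/2$ if $q=\infty$. For every kernel and $e^{-\ell}\le\eta\le1/8$,*
$$\mu(\eta,\ell,R)\asymp\epsilon(\eta,\ell,R)\asymp\min_{m\ge0}\Big\{\Big(\frac{m+\ln(1/\eta)}{\ell}\Big)^{\alpha}+\frac{d_m}{\sqrt\ell}\Big\}.$$

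*Proof.* Let $\Phi_0(a)=\sup\sum_j\min(u_j,a)^2$, under the constraint in $\Phi$. We claim that
$$\Phi_0(a)\asymp\min_{m\ge0}(ma^2+R^2d_m^2).\tag{17}$$

Take $n>2m$ indices of a design and a projection $\Pi$ of rank at most $m$. The $n\times n$ matrix $(\langle\varphi_i,K_{x_j}-\Pi K_{x_j}\rangle)$ differs from the identity by a matrix of rank at most $m$, so its trace norm is at least $n/2$. This norm is also at most $n\max_i\|\varphi_i\|\sup_x\|K_x-\Pi K_x\|$. Hence all but at most $2m$ indices satisfy $2d_m\|\varphi_i\|\ge1$. It follows that $\Phi_0(a)\le2ma^2+4R^2d_m^2$.

Conversely, maximal designs give $\Phi_0(a)\ge\min(na^2,R^2d_{n-1}^2)$ for all $n\ge1$. Let $m\ge0$ be the least integer with $(m+1)a^2\ge R^2d_m^2$. Taking $n=m+1$, and also $n=m$ if $m\ge1$, gives $\Phi_0(a)\ge\max(ma^2,R^2d_m^2)$. This proves (17).

By (16) and (17), for $\delta\le3B$ the left side of the inequality in (4) is of order $\min_m\{(m+t)\delta^{2/q}+d_m^2\}$. Solving for $\delta$, and using (5) and Theorem 2, gives the result. QED.

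To apply this to a Gaussian kernel on a cube in $\mathbb R^d$, rescale so that $K(x,x')=e^{-|x-x'|^2/2}$. The functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008). Let $F_k$ be the span of those with all $\nu_i<k$. Projection onto $F_k$ gives $d_{k^d}\le C'^k/\sqrt{k!}$.

The coefficients of a polynomial of these degrees are at most $C'^k$ times its maximum on the cube. Hence $\|f\|\le C'^k(k!)^{d/2}\|f\|_\infty$ on $F_k$. Every subspace of smaller dimension is orthogonal to a nonzero $f\in F_k$, so $d_{k^d-1}\ge C'^{-k}(k!)^{-d/2}$. Thus $\ln(1/d_m)\asymp m^{1/d}\ln m$ for large $m$, and we obtain Table 1.

*Table 1. Exact order of the worst case estimation error for large $\ell$. Here $t=\ln(1/\eta)$ and $m_*=(\ln\ell/\ln\ln\ell)^d$.*

| loss | finite rank | $d_m\asymp m^{-a}$ | Gaussian |
|---|---|---|---|
| square, logistic | $t/\ell$ | $\ell^{-\frac{2a+1}{2a+2}}+t/\ell$ | $(m_*+t)/\ell$ |
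| order $2<q<\infty$ | $(t/\ell)^\alpha$ | $\ell^{-\frac{\alpha(2a+1)}{2a+2\alpha}}+(t/\ell)^\alpha$ | $((m_*+t)/\ell)^\alpha$ |
| hinge, absolute value, $\varepsilon$-insensitive | $\sqrt{t/\ell}$ | $\sqrt{t/\ell}$ | $\sqrt{t/\ell}$ |

The first and last rows are the extremes. For every loss and kernel satisfying (A) or (B), Lemma 9, Theorem 1 and (5) give
$$c'(\rho_\ell+t/\ell)\le\mu\le C'\sqrt{t/\ell}.$$
By the Corollary, the square and logistic losses attain the left side, and the hinge loss attains the right side.

## 5 Conclusion

We have bounded the estimation error, for any convex loss and continuous kernel, by the explicit rate (4). Under (A) no smaller rate is possible for any kernel. Under (A) or (B), no rule with values in the hypothesis space improves on empirical risk minimization by more than a constant factor in the worst case. This answers the question of Rosasco et al. about their ranking: at fixed radius, the logistic loss behaves like the square loss and not like the hinge loss.

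The scope of these statements has some limits. The constants in the lower bounds depend on the loss, the kernel and the radius. Under (B) alone we prove that empirical risk minimization is optimal, but not that (4) is its exact rate. Finally, each loss is judged by its own excess risk, so the ranking does not concern the misclassification error after thresholding.

## References

Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.*, 34.

Bartlett, P., Bousquet, O., and Mendelson, S. (2005). Local Rademacher complexities. *Ann. Statist.*, 33.

Bartlett, P., Jordan, M., and McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101.

Bartlett, P. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *J. Mach. Learn. Res.*, 3.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334.

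Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*, 7.

Carmon, D., Livni, R., and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*. arXiv:2311.05398.

Donoho, D., Liu, R., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18.

Kingman, J. (1982). On the genealogy of large populations. *J. Appl. Probab.*, 19A.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33.

Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 34.

Lecué, G. and Mendelson, S. (2013). Learning subgaussian classes: upper and minimax bounds. arXiv:1305.4825.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

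Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

Macchi, O. (1975). The coincidence approach to stochastic point processes. *Adv. Appl. Probab.*, 7.

Mendelson, S. (2018). Learning without concentration for general loss functions. *Probab. Theory Related Fields*, 171.

Rosasco, L., De Vito, E., Caponnetto, A., Piana, M., and Verri, A. (2004). Are loss functions all the same? *Neural Computation*, 16.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Takhanov, R. (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, Y., Pilanci, M., and Wainwright, M. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Ann. Statist.*, 45.
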